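\documentclass{amsart}
\usepackage{amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\Cb}[1]{\mathcal{C}^{#1}_{\mathrm b}}
\newcommand{\pn}[1]{\langle #1\rangle_\varepsilon}
\newcommand{\tn}[1]{\lvert\mkern-2mu\lvert\mkern-2mu\lvert #1\rvert\mkern-2mu\rvert\mkern-2mu\rvert}

\title{Stability of deep residual networks via a single remainder estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bayer, Friz and Tapia showed that the output of a deep residual network is a locally Lipschitz function of the input and of the weights, measured in (rough) $p$-variation for $p\in[1,3)$, with constants that stay bounded as the depth grows. We give a short, self-contained proof with smaller constants. The two solutions to be compared are treated as one object, in a norm on pairs that also measures their difference. One remainder estimate in this norm replaces both the \emph{a priori} bounds and the difference estimates of earlier proofs. We also correct two slips in the printed statement.
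\end{abstract}

\maketitle

\section{Introduction}

A Residual Neural Network \cite{HZRS16} computes each layer by adding a correction to the previous one. Bayer, Friz and Tapia \cite{BFT} model a network of depth $N$ by the controlled difference equation
\begin{equation}\label{eq:cre}
\bx_{k+1}=\bx_k+\sum_{\mu=1}^d f_\mu(\bx_k)(\bw^\mu_{k+1}-\bw^\mu_k),\qquad \bx_0=\xi\in\R^m,
\end{equation}
where $\xi$ is the input and the time series $\bw=(\bw_0,\dots,\bw_N)$ in $\R^d$ encodes the weights. Trained weights can be as irregular as Brownian paths \cite{CCRX21}. Bounds in terms of their total variation then deteriorate with $N$, and one turns to $p$-variation with $p>1$.

We write $\bw_{k,l}\coloneqq\bw_l-\bw_k$. The \emph{lift} of $\bw$ is $\bW=(\bw,\bbW)$, where
\[
\bbW^{\mu\nu}_{k,l}\coloneqq\sum_{j=k}^{l-1}\bw^\mu_{k,j}\bw^\nu_{j,j+1}.
\]
For a triangular array $\Xi$ and $q\ge1$ we set
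\[
\|\Xi\|_{q;[0,k]}^q\coloneqq\max_{0=s_0<\dots<s_r=k}\ \sum_{j=0}^{r-1}|\Xi_{s_j,s_{j+1}}|^q,
\qquad \|\Xi\|_q\coloneqq\|\Xi\|_{q;[0,N]},
\]
and $\tn{\bW}_p\coloneqq\|\bw\|_p+\|\bbW\|_{p/2}^{1/2}$. The norm on $\R^m$ is arbitrary, while $\R^d$ and $\R^{d\times d}$ carry the $\ell^1$ norm. Derivatives are measured in operator norm, with
\[
|D^jf(\by)|\coloneqq\max_\mu|D^jf_\mu(\by)|,\qquad
\|f\|_{\Cb r}\coloneqq\max_{0\le j\le r}\sup_{\by}|D^jf(\by)|.
\]
Finally, for $p\in[1,3)$ we put
\[
n\coloneqq\lfloor p\rfloor,\qquad \theta\coloneqq\frac{n+1}{p},\qquad C_{p,N}\coloneqq2^\theta\sum_{r=1}^Nr^{-\theta}.
\]
As $\theta>1$, we have $2<C_{p,N}<2^\theta\zeta(\theta)$ for all $N\ge1$. We prove the main theorem of \cite{BFT} in the following form.

\begin{theorem}\label{thm:main}
Let $\bx$ and $\tilde\bx$ solve \eqref{eq:cre} with data $(\xi,\bw)$ and $(\tilde\xi,\tilde\bw)$, and let $L>0$.
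\begin{itemize}
\item If $1\le p<2$ and $\|f\|_{\Cb2}\le L$, then
\[
\max_{0\le k\le N}|\bx_k-\tilde\bx_k|\le
32\cdot8^{(9C_{p,N}L)^p(\|\bw\|_p^p+\|\tilde\bw\|_p^p)}
\bigl(|\xi-\tilde\xi|+L\|\bw-\tilde\bw\|_p\bigr).
\]
\item If $2\le p<3$ and $\|f\|_{\Cb3}\le L$, then
\begin{multline*}
\max_{0\le k\le N}|\bx_k-\tilde\bx_k|\le
32\cdot8^{(54C_{p,N}L)^p(\tn{\bW}_p^p+\tn{\tilde\bW}_p^p)}\\
\times\bigl(|\xi-\tilde\xi|+L\|\bw-\tilde\bw\|_p+L^2\|\bbW-\tilde\bbW\|_{p/2}\bigr).
\end{multline*}
\end{itemize}
\end{theorem}

\begin{remark}
The prefactors and the constants in the exponents are smaller than those of \cite[Sections 5.1 and 5.2]{BFT}. The shape of the bounds differs from the printed one in two places. First, the introduction of \cite{BFT} omits $\|\bw\|_p^p$ from the first exponent, although the theorem in Section 5.1 there includes it. Second, the bound for $p\ge2$ is proved there for $L=1$ and stated with $L$ where scaling produces $L^2$. Appendix~\ref{app} compares the constants and shows that both printed variants are false. The exception is the first variant at $p=1$, which is \eqref{eq:p1} below.
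\end{remark}

The usual proofs of such estimates make two passes. The first bounds each solution and its Taylor remainder. The second subtracts the two expansions and repeats the analysis, using the first pass together with four-point inequalities for expressions such as $f(a)-f(b)-f(\tilde a)+f(\tilde b)$. This is the plan of \cite{BFT}, where a rough Gr\"onwall lemma concludes the argument. It is also the plan in continuous time \cite{FV10,FH20} and for equations with jumps \cite{FZ18}, of which \eqref{eq:cre} is an instance. In the flow approach of Brault and Lejay \cite{BL21} the four-point inequality becomes an axiom. The closest work to ours is that of Davie \cite[Lemmas 2.4 and 3.4]{Dav08}. He carries out the first pass by induction on the number of steps, and applies it again to the linearized recursion to obtain Lipschitz dependence on $\xi$ for a fixed driver.

Our proof makes one pass. We run Davie's induction on the pair $(\bx,\tilde\bx)$, in the norm
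\[
\max\{|v|,\ |\tilde v|,\ |v-\tilde v|/\varepsilon\}.
\]
On a short interval we take for $\varepsilon$ the unknown distance between the solutions, plus a multiple of the distance between the drivers. With this choice $f$ and its first $n$ derivatives have norm at most $1$ along the pair, so the computation for one solution applies to two. It bounds the difference of the remainders by a small multiple of $\varepsilon$, which can be absorbed. No separate a priori theorem, four-point inequality or calculus of controls is needed, and a few lines of induction replace the rough Gr\"onwall lemma. The only result we use without proof is Taylor's formula.

The induction and the algebraic identities behind Proposition~\ref{prop:rem} are Davie's, and Lemma~\ref{lem:sew} is Young's point-removal argument \cite{You36}, also used in \cite{BFT}. The norm above is the standard norm for Lipschitz functions \cite{Wea99} on a space with two points. Carrying a rescaled difference along as an extra coordinate goes back to Lyons' treatment of the Picard iteration \cite{Lyo98}, and a doubling argument in a similar spirit appears in \cite{HP15} for regularity structures. What we add is the use of this norm, with the above choice of $\varepsilon$, to remove the second pass. The method needs $D^nf$ to be Lipschitz, as it is in Theorem~\ref{thm:main}. We do not treat the weaker H\"older conditions on $f$ mentioned in the remarks of \cite{BFT}.

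Section~\ref{s:1var} deals with one layer and with $p=1$. Section~\ref{s:tools} contains the norm on pairs and the sewing bound, and Section~\ref{s:lift} introduces a clock adapted to the two lifts. Theorem~\ref{thm:main} is proved in Section~\ref{s:cres}.

\section{Stability in total variation}\label{s:1var}

Replacing $(f,\bw,\tilde\bw)$ by $(f/L,L\bw,L\tilde\bw)$ leaves the solutions unchanged and multiplies $\bbW,\tilde\bbW$ by $L^2$. We therefore assume $L=1$ until the end of Section~\ref{s:cres}. Repeated Greek indices are summed, and $z_k\coloneqq|\bx_k-\tilde\bx_k|$.

Each $f_\mu$ is bounded by $1$ and is $1$-Lipschitz. Subtracting the two equations gives
\begin{equation}\label{eq:step}
z_{k+1}\le(1+|\tilde\bw_{k,k+1}|)\,z_k+|\bw_{k,k+1}-\tilde\bw_{k,k+1}|,
\end{equation}
and iteration gives the classical bound
\begin{equation}\label{eq:p1}
\max_kz_k\le e^{\|\tilde\bw\|_1}\bigl(|\xi-\tilde\xi|+\|\bw-\tilde\bw\|_1\bigr).
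\end{equation}
For general $p$ we shall cross many layers at a time, and use \eqref{eq:step} only to get from one such block to the next.

\section{Tools from rough analysis}\label{s:tools}

\subsection{A norm on pairs}
Let $\varepsilon>0$. On pairs $(v,\tilde v)$ of elements of a normed space we use the norm
\[
\pn{v}\coloneqq\max\{|v|,\ |\tilde v|,\ |v-\tilde v|/\varepsilon\}.
\]
The notation shows only the first entry. The second is always the same expression with a tilde on every variable. For instance, $\pn{f(\bx_k)}$ is the norm of $(f(\bx_k),f(\tilde\bx_k))$.

\begin{lemma}\label{lem:pair}
\leavevmode
\begin{enumerate}
\item[(i)] If $g$ is bounded by $1$ and $1$-Lipschitz, and $|v-\tilde v|\le\varepsilon$, then $\pn{g(v)}\le1$.
\item[(ii)] If $B$ is an $r$-linear map of norm at most $1$, then
\[
\pn{B(v_1,\dots,v_r)}\le r\,\pn{v_1}\cdots\pn{v_r}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
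Part (i) is immediate. In (ii), both entries are bounded by $P\coloneqq\prod_i\pn{v_i}$. Changing the arguments from $v_i$ to $\tilde v_i$ one at a time writes their difference as a sum of $r$ terms, each of norm at most $\varepsilon P$.
\end{proof}

\subsection{The sewing bound}
For a triangular array $R$ let $\delta R_{a,b,c}\coloneqq R_{a,c}-R_{a,b}-R_{b,c}$.

\begin{lemma}\label{lem:sew}
Let $0\le k<l\le N$ and $\tau_k\le\dots\le\tau_l$. Let $R$ take values in a normed space, with $R_{j,j+1}=0$ for all $j$. Suppose that, for some $A\ge0$,
\[
|\delta R_{a,b,c}|\le A(\tau_c-\tau_a)^\theta\qquad(k\le a<b<c\le l).
\]
Then $|R_{k,l}|\le AC_{p,N}(\tau_l-\tau_k)^\theta$.
\end{lemma}
\begin{proof}
Consider a partition $k=s_0<\dots<s_{r+1}=l$ with $r\ge1$ interior points. The numbers $\tau_{s_{j+1}}-\tau_{s_{j-1}}$, $1\le j\le r$, add up to at most $2(\tau_l-\tau_k)$. Deleting the point $s_j$ for which this number is smallest changes $\sum_iR_{s_i,s_{i+1}}$ by $\delta R_{s_{j-1},s_j,s_{j+1}}$, which has norm at most $A(2/r)^\theta(\tau_l-\tau_k)^\theta$. Start from the finest partition, where the sum is $0$, and delete points until the sum is $R_{k,l}$.
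\end{proof}

\section{A clock for lifted time series}\label{s:lift}

The definition of the lift gives $\bbW_{k,k+1}=0$ and Chen's identity
\begin{equation}\label{eq:chen}
\delta\bbW^{\mu\nu}_{a,b,c}=\sum_{j=b}^{c-1}(\bw^\mu_{a,j}-\bw^\mu_{b,j})\bw^\nu_{j,j+1}=\bw^\mu_{a,b}\bw^\nu_{b,c}.
\end{equation}
To treat both ranges of $p$ together, write $W^{(1)}_{k,l}\coloneqq\bw_{k,l}$ and $W^{(2)}_{k,l}\coloneqq\bbW_{k,l}$. Set
\[
A_1\coloneqq9,\qquad A_2\coloneqq54,\qquad \eta\coloneqq\frac1{A_nC_{p,N}}<\frac14,
\]
and fix any number $\rho>\sum_{i=1}^n\|W^{(i)}-\tilde W^{(i)}\|_{p/i}$. We measure depth by the clock
\[
\tau_k\coloneqq\sum_{i=1}^n\Bigl(\|W^{(i)}\|^{p/i}_{p/i;[0,k]}+\|\tilde W^{(i)}\|^{p/i}_{p/i;[0,k]}
+\frac{\eta^p}{\rho^{p/i}}\|W^{(i)}-\tilde W^{(i)}\|^{p/i}_{p/i;[0,k]}\Bigr).
\]
Since $p/i\ge1$, the choice of $\rho$ gives
\begin{equation}\label{eq:total}
\tau_N\le\Omega+\eta^p,\qquad\text{where}\quad
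\Omega\coloneqq\sum_{i=1}^n\bigl(\|W^{(i)}\|^{p/i}_{p/i}+\|\tilde W^{(i)}\|^{p/i}_{p/i}\bigr).
\end{equation}

\begin{lemma}\label{lem:clock}
The sequence $\tau$ is non-decreasing. Put $h_{k,l}\coloneqq(\tau_l-\tau_k)^{1/p}$ for $k\le l$. If $\varepsilon\ge\rho\eta^{-n}$, then $\pn{W^{(i)}_{k,l}}\le h_{k,l}^i$ for $1\le i\le n$.
\end{lemma}
\begin{proof}
Let $k<l$. Appending $l$ to a partition of $[0,k]$ shows that
\[
|\Xi_{k,l}|^q\le\|\Xi\|^q_{q;[0,l]}-\|\Xi\|^q_{q;[0,k]}
\]
for any array $\Xi$. Hence every term in the definition of $\tau$ is non-decreasing. It also follows that $|W^{(i)}_{k,l}|$ and $|\tilde W^{(i)}_{k,l}|$ are at most $h_{k,l}^i$, and that $|W^{(i)}_{k,l}-\tilde W^{(i)}_{k,l}|\le\rho\eta^{-i}h_{k,l}^i\le\varepsilon h_{k,l}^i$.
\end{proof}

\section{Pairs of controlled difference equations}\label{s:cres}

Let $F_{\mu\nu}(\by)\coloneqq Df_\nu(\by)f_\mu(\by)$, and define the remainder $R$ by
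\begin{equation}\label{eq:R}
\bx_{k,l}=
\begin{cases}
f_\mu(\bx_k)\bw^\mu_{k,l}+R_{k,l}&\text{if }n=1,\\[2pt]
f_\mu(\bx_k)\bw^\mu_{k,l}+F_{\mu\nu}(\bx_k)\bbW^{\mu\nu}_{k,l}+R_{k,l}&\text{if }n=2.
\end{cases}
\end{equation}
Define $\tilde R$ likewise. By \eqref{eq:cre}, both remainders vanish when $l-k\le1$.

\subsection{The remainder estimate}

\begin{proposition}\label{prop:rem}
Let $k\le l$ satisfy $h_{k,l}\le\eta$. If $\varepsilon\ge\rho\eta^{-n}$ and $\varepsilon\ge\max_{k\le j\le l}z_j$, then
\[
\pn{R_{k,l}}\le h_{k,l}^n.
\]
\end{proposition}
\begin{proof}
We use induction on $l-k$. There is nothing to prove for $l-k\le1$. Otherwise, let $k\le a<b<c\le l$ and write $h\coloneqq h_{a,c}<\frac14$. The shorter interval $[a,b]$ inherits the hypotheses, so $\pn{R_{a,b}}\le h^n$. We claim that
\begin{equation}\label{eq:claim}
\pn{\delta R_{a,b,c}}\le A_nh^{n+1}=A_n(\tau_c-\tau_a)^\theta.
\end{equation}
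Given this, Lemma~\ref{lem:sew} applied to the pair $(R,\tilde R)$ completes the induction:
\[
\pn{R_{k,l}}\le A_nC_{p,N}h_{k,l}^{n+1}=\eta^{-1}h_{k,l}^{n+1}\le h_{k,l}^n.
\]

To prove \eqref{eq:claim}, put $\by_t\coloneqq(1-t)\bx_a+t\bx_b$ for $t\in[0,1]$. By convexity $|\by_t-\tilde\by_t|\le\varepsilon$, so Lemma~\ref{lem:pair}(i) gives
\[
\pn{D^jf(\by_t)}\le1\qquad(0\le j\le n).
\]
Lemma~\ref{lem:clock} bounds each factor $\bw$ below by $h$, and each factor $\bbW$ by $h^2$. Every product below is a multilinear map of norm at most $1$ in its factors, because a maximum over Greek indices is paired with an $\ell^1$ norm. By Lemma~\ref{lem:pair}(ii) we may therefore multiply the bounds on the factors, and then multiply by the number of factors.

\smallskip
\emph{The Young regime, $n=1$.} By \eqref{eq:R} we have $\pn{\bx_{a,b}}\le2h+h=3h$ and
\[
\delta R_{a,b,c}=\bigl(f_\nu(\bx_b)-f_\nu(\bx_a)\bigr)\bw^\nu_{b,c}
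=\int_0^1Df_\nu(\by_t)\,\bx_{a,b}\,\bw^\nu_{b,c}\,\mathrm dt.
\]
The integrand has three factors, so $\pn{\delta R_{a,b,c}}\le3\cdot3h\cdot h=9h^2$.

\smallskip
\emph{The rough regime, $n=2$.} Let
\[
I\coloneqq\bx_{a,b}-f_\mu(\bx_a)\bw^\mu_{a,b}=Df_\nu(\bx_a)f_\mu(\bx_a)\bbW^{\mu\nu}_{a,b}+R_{a,b}.
\]
Then $\pn{I}\le3h^2+h^2=4h^2$ and $\pn{\bx_{a,b}}\le2h+4h^2\le3h$. By \eqref{eq:R} and \eqref{eq:chen},
\[
\delta R_{a,b,c}=\bigl(f_\nu(\bx_b)-f_\nu(\bx_a)-F_{\mu\nu}(\bx_a)\bw^\mu_{a,b}\bigr)\bw^\nu_{b,c}
+\bigl(F_{\mu\nu}(\bx_b)-F_{\mu\nu}(\bx_a)\bigr)\bbW^{\mu\nu}_{b,c}.
\]
Since $F_{\mu\nu}(\bx_a)\bw^\mu_{a,b}=Df_\nu(\bx_a)(\bx_{a,b}-I)$, Taylor's formula turns this into
\begin{align*}
\delta R_{a,b,c}={}&Df_\nu(\bx_a)\,I\,\bw^\nu_{b,c}
+\int_0^1(1-t)\,D^2f_\nu(\by_t)(\bx_{a,b},\bx_{a,b})\,\bw^\nu_{b,c}\,\mathrm dt\\
&+\int_0^1\Bigl(D^2f_\nu(\by_t)\bigl(\bx_{a,b},f_\mu(\by_t)\bigr)
+Df_\nu(\by_t)Df_\mu(\by_t)\,\bx_{a,b}\Bigr)\bbW^{\mu\nu}_{b,c}\,\mathrm dt.
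\end{align*}
The first product has three factors and the other three have four each. Therefore
\[
\pn{\delta R_{a,b,c}}\le3\cdot4h^3+\tfrac12\cdot4\cdot9h^3+2\cdot4\cdot3h^3=54h^3.\qedhere
\]
\end{proof}

\subsection{The stability bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $u_k\coloneqq z_k+\rho$.

\smallskip
\noindent\textbf{Step 1.} \emph{If $k\le l$ and $h_{k,l}\le\eta$, then $u_l\le4u_k$.}

Let $M\coloneqq\max_{k\le j\le l}z_j$ and choose $\varepsilon\coloneqq M+\rho\eta^{-n}$. For $k\le j\le l$, Proposition~\ref{prop:rem} gives
\[
|R_{k,j}-\tilde R_{k,j}|\le\varepsilon\eta^n\le\eta M+\rho.
\]
Now subtract the expansions \eqref{eq:R} of $\bx_{k,j}$ and $\tilde\bx_{k,j}$. The maps $f_\mu$ and $F_{\mu\nu}$ are bounded by $1$, with Lipschitz constants at most $1$ and $2$. Moreover $|\tilde W^{(i)}_{k,j}|\le\eta^i$ for $i\le n$, and $\sum_{i\le n}|W^{(i)}_{k,j}-\tilde W^{(i)}_{k,j}|\le\rho$. Taking the maximum over $j$, we find
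\[
M\le(1+\eta+2\eta^2)z_k+\rho+(\eta M+\rho).
\]
As $\eta<\frac14$, this gives $M\le2z_k+3\rho$, and so $u_l\le M+\rho\le4u_k$.

\smallskip
\noindent\textbf{Step 2.} \emph{For every $l$ we have $u_l\le4\cdot8^{\tau_l/\eta^p}u_0$.}

We use induction on $l$. Let $k\le l$ be the least index with $h_{k,l}\le\eta$. If $k=0$, Step 1 gives the claim. Otherwise $s\coloneqq(\tau_l-\tau_{k-1})/\eta^p>1$, and $|\tilde\bw_{k-1,k}|\le h_{k-1,l}=\eta s^{1/p}\le s$. By \eqref{eq:step},
\[
u_k\le(1+s)z_{k-1}+2\rho\le2^su_{k-1}.
\]
Step 1 then gives $u_l\le4\cdot2^su_{k-1}\le8^su_{k-1}$, so the claim for $l$ follows from the claim for $k-1$.

\smallskip
Step 2 and \eqref{eq:total} yield
\[
\max_lz_l\le32\cdot8^{(A_nC_{p,N})^p\Omega}\bigl(|\xi-\tilde\xi|+\rho\bigr).
\]
Here $\Omega=\|\bw\|_p^p+\|\tilde\bw\|_p^p$ if $n=1$, and $\Omega\le\tn{\bW}_p^p+\tn{\tilde\bW}_p^p$ if $n=2$. It remains to let $\rho$ decrease to $\sum_{i\le n}\|W^{(i)}-\tilde W^{(i)}\|_{p/i}$ and to undo the scaling of Section~\ref{s:1var}.
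\end{proof}

\appendix
\section{Comparison of statements}\label{app}

Here we relate Theorem~\ref{thm:main} to the statements printed in the arXiv version of \cite{BFT}. Nothing in this appendix is used in the proof.

\subsection{Norms}
The definition of $\|f\|_{\Cb r}$ in \cite{BFT} leaves out $j=0$. The proofs there do use $\sup|f|\le\|f\|_{\Cb r}$, and constant vector fields show that this is necessary. They also bound sums over Greek indices without a factor depending on $d$, which corresponds to our $\ell^1$ norms. For any other norm on $\R^d$ our proof is unchanged, provided that $D^jf$ is measured in the corresponding operator norm and $\bbW$ in the projective tensor norm.

\subsection{Constants}
In base $e$, the constant in our exponent is $(A_nC_{p,N})^p\log8$, which is at most $(3A_nC_{p,N})^p$.

For $p<2$, the corresponding constant in \cite{BFT} is
\[
c_{p,N}=(4e^2)^p(4^{p-1}C_{p,N}^p+1)\ge(29C_{p,N})^p>(3A_1C_{p,N})^p,
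\]
and the prefactor is $2c_{p,N}^{1/p}>32$.

For $p\ge2$, the constants of \cite{BFT} are built from the sewing constant $C_{p,N}$ and a number $K_p\ge72C_{p,N}^{1/2}$. They satisfy
\[
c'_{p,N}\ge c_{p,N}^{1/p}\ge K_p^2\ge5184\,C_{p,N}>3A_2C_{p,N}.
\]
The prefactor is $2c'_{p,N}$ in Section 5.2 there and $2(c'_{p,N})^{1/p}$ in the introduction. Both exceed $2\cdot5184^{1/3}>32$.

\subsection{Two counterexamples}
Let $m=d=2$, $f_1\coloneqq(1,0)$ and $f_2(\by)\coloneqq(0,g(\by^1))$, where $g$ is smooth and compactly supported, with $g(s)=s$ on $[-1,1]$. Take $\tilde\bw=0$ and $\xi=\tilde\xi=(\bw_0^1,0)$. Then $\bx^1_k=\bw^1_k$. If $|\bw^1_k|\le1$ for all $k$, the second component of $\bx_N-\tilde\bx_N$ is therefore
\[
S\coloneqq\sum_{k=0}^{N-1}\bw^1_k\bw^2_{k,k+1}.
\]
Below, $\lesssim$ hides constants independent of $N$ and of the integer $J$.

\smallskip
\emph{For $1<p<2$, the term $\|\bw\|_p^p$ cannot be dropped from the exponent.} If it could, we would have $|S|\lesssim\|\bw\|_p$. Let $\bw$ go $J$ times around the cycle $(0,0)$, $(1,0)$, $(1,1)$, $(0,1)$, so that $N=4J$. Then $S=J$ and $\|\bw\|_p\le2(4J)^{1/p}$, a contradiction for large $J$.

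\smallskip
\emph{For $2\le p<3$, the factor $L^2$ cannot be replaced by $L$.} Suppose it could. Apply the resulting bound to $(\lambda f,\bw/\lambda)$ and let $\lambda\to\infty$. The solutions and the exponent do not change, and the second-level term disappears. Thus $|S|\lesssim\|\bw\|_p$ whenever $\tn{\bW}_p\lesssim1$. To contradict this we use a classical lacunary series,
\[
\gamma\coloneqq J^{-1/2}\sum_{j=1}^J\gamma_j,\qquad
\gamma_j(t)\coloneqq2^{-j}(\cos4^jt,\sin4^jt),\qquad t\in[0,2\pi].
\]
For $s<t$, summing $|\gamma_j(t)-\gamma_j(s)|\lesssim\min\{2^{-j},2^j(t-s)\}$ over $j$ gives $|\gamma(t)-\gamma(s)|\lesssim J^{-1/2}(t-s)^{1/2}$. The two sides of the identity
\[
\int_s^t(\gamma_i(r)-\gamma_i(s))\otimes\dot\gamma_j(r)\,\mathrm dr
=\int_s^t\dot\gamma_i(r)\otimes(\gamma_j(t)-\gamma_j(r))\,\mathrm dr
\]
show that its value has norm $\lesssim2^{-|i-j|}(t-s)$. Summing over $i$ and $j$, we see that $\Gamma_{s,t}\coloneqq\int_s^t(\gamma(r)-\gamma(s))\otimes\dot\gamma(r)\,\mathrm dr$ satisfies $|\Gamma_{s,t}|\lesssim t-s$.

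Now let $t_k\coloneqq2\pi k/N$ and $\bw_k\coloneqq\gamma(t_k)$. Then $|\bw^1_k|\le1$ and
\[
|\bbW_{k,l}|=\Bigl|\Gamma_{t_k,t_l}-\sum_{j=k}^{l-1}\Gamma_{t_j,t_{j+1}}\Bigr|\lesssim t_l-t_k.
\]
Hence $\|\bw\|_p\lesssim J^{-1/2}$ and $\tn{\bW}_p\lesssim1$. On the other hand, $S\to\int_0^{2\pi}\gamma^1\,\mathrm d\gamma^2=\pi$ as $N\to\infty$. We obtain $\pi\lesssim J^{-1/2}$, which fails for large $J$.

\end{document}
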